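# A Growth Dichotomy for Renewable Learning in Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable estimation replaces past batches of a data stream by a quadratic summary. It is commonly said to match the full-data estimator whatever the batch sizes. We determine for which criteria this holds, for independent and identically distributed data in fixed dimension. The criteria are even, twice continuously differentiable functions of the log residual, with positive curvature and a growth index.

If the criterion grows polynomially, the unmodified renewable estimator is strongly consistent and asymptotically equivalent to the full-data estimator, for all batch sizes and any first batch of full rank. This requires moment conditions and, for cubic or faster growth, a nondegeneracy condition on the design. For every criterion of faster growth, equivalence fails with positive probability for bounded batch sizes, in a model with one covariate, no intercept and finite moments of all orders.

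For the least product relative error criterion, we also construct an 82-dimensional model with an intercept, bounded covariates and log-normal errors in which the estimator, updated one observation at a time, diverges with positive probability. This disproves the consistency theorem stated for it. Capping the curvature of the criterion restores convergence.

## 1 Introduction

An online updating method keeps a few summary statistics and discards each batch after using it. The estimators of Schifano et al. (2016) were justified when the number of batches is small relative to their size. The renewable estimator of Luo and Song (2020) was designed to remove that restriction. Its limit theorems are stated under the single asymptotic requirement that the cumulative sample size diverges, and they are used in that form (for example, Di Caterina et al., 2026).

When the first batch stays fixed, however, a poor early estimate enters the stored curvature permanently. Existing analyses deal with this in several ways. Lee et al. (2025) let the batch size grow, and Lee et al. (2026) use a warm start. Bercu et al. (2020), de Vilmarest and Wintenberger (2020) and Boyer and Godichon-Baggioni (2020) truncate or otherwise control the curvature in related stochastic Newton methods. Godichon-Baggioni and Tarrago (2023) show that an unregularized Newton method can fail to converge in mean square. Implicit updates with a prescribed metric have strong stability properties (Toulis and Airoldi, 2017; Asi and Duchi, 2019), but the renewable estimator generates its own metric.

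Multiplicative regression is a demanding test, because relative error criteria (Chen et al., 2010, 2016) can grow exponentially in the log residual. Wang et al. (2022) applied renewable estimation to the least product relative error (LPRE) criterion. They stated consistency and asymptotic normality with no condition on the batch sizes. Their proof starts from the consistency of the first-batch estimator and proceeds batch by batch, so it does not cover a long stream of small batches.

We study this case for a general class of criteria, with three conclusions. First, the claimed theorems hold for criteria of polynomial growth, under the moment and design conditions of Section 4, with no truncation, projection or growing first batch. Second, polynomial growth is necessary: for every faster criterion in the class, there is a regression through the origin in which the estimator is, with positive probability, slower than every power of the sample size. Third, the LPRE estimator can diverge under the regularity conditions of Wang et al. (2022), and a capped criterion repairs it.

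Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Model and Notations

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where
$$Y=\exp(\beta_t^TX)\,\epsilon,\qquad X\in\mathbb R^p,\quad \epsilon>0 .$$
The dimension is fixed, and $X$ may contain an intercept. The log error $\xi=\log\epsilon$ may depend on $X$. The data arrive in batches $\mathcal D_1,\mathcal D_2,\ldots$ of deterministic sizes $n_b\ge1$, and $N_b=n_1+\cdots+n_b$.

A criterion is a function $\rho$ of the log residual $\beta^TX-\log Y$. Write $\psi=\rho'$. Throughout, $\rho$ is even and twice continuously differentiable, $\rho(0)=0$, $\psi'>0$, and the *growth index*
$$\gamma=\lim_{r\to\infty}\frac{r\psi'(r)}{\psi(r)}\in[0,\infty]$$
exists. Then $\gamma<\infty$ if and only if $\rho$ is bounded by a polynomial. For example:

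- $\log\cosh r$ and $(1+r^2)^{1/2}-1$ have $\gamma=0$.
- $(1+r^2)^{a/2}-1$ has $\gamma=a-1$ for $a>1$.
- The LPRE criterion $e^r+e^{-r}-2$ has $\gamma=\infty$, while its Taylor polynomial of degree $2d$ has $\gamma=2d-1$.

The full-data estimator $\hat\beta_b^*$ minimizes $\sum_{i\le N_b}\rho(\beta^TX_i-\log Y_i)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_H^2=v^THv$.

## 3 Methods

### 3.1 Renewable Estimation

With $r_i(\beta)=\beta^TX_i-\log Y_i$, define
$$S_b(\beta)=\sum_{i\in\mathcal D_b}\psi(r_i(\beta))X_i,\quad Q_b(\beta)=\sum_{i\in\mathcal D_b}\psi'(r_i(\beta))X_iX_i^T,\quad C_b(\beta)=\sum_{i\in\mathcal D_b}\psi(r_i(\beta))^2X_iX_i^T .$$
We always condition on the event that the covariates in $\mathcal D_1$ span $\mathbb R^p$. Set $\tilde\beta_1=\hat\beta_1^*$. For $b\ge2$, the renewable estimator solves
$$\tilde Q_{b-1}(\tilde\beta_b-\tilde\beta_{b-1})+S_b(\tilde\beta_b)=0,\qquad \tilde Q_b=\sum_{j\le b}Q_j(\tilde\beta_j).\tag{3.1}$$
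The solution exists and is unique, since it minimizes a strongly convex function. For the LPRE criterion, (3.1) is equation (3.4) of Wang et al. (2022), with the Hessian taken to be positive definite. The variance estimator is
$$\tilde V_b=\tilde Q_b^{-1}\tilde C_b\tilde Q_b^{-1},\qquad \tilde C_b=\sum_{j\le b}C_j(\tilde\beta_j).$$

### 3.2 A Capped LPRE Criterion

For $T>0$, define $\rho_T$ by $\rho_T(0)=\rho_T'(0)=0$ and
$$\rho_T''(r)=2\cosh\{\min(|r|,T)\}.$$
It agrees with the LPRE criterion on $[-T,T]$ and has $\gamma=1$. Using it in (3.1) requires no additional storage.

## 4 Theoretical Properties

Let $\mathbb Q=\mathbb E\{\psi'(\xi)XX^T\}$, $\mathbb C=\mathbb E\{\psi(\xi)^2XX^T\}$ and $\Sigma=\mathbb Q^{-1}\mathbb C\mathbb Q^{-1}$. We use the following conditions.

**(C.1)** $\mathbb E(XX^T)$ is finite and positive definite, and $\mathbb E\{\psi(\xi)X\}=0$.

**(C.2)** $\mathbb E(|X|+|\xi|)^{q^2}<\infty$ for some $q>\max(2,\gamma+1)$. If $\psi'$ is bounded, $q=2$ is allowed.

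**(C.3)** If $\gamma\ge2$, the support of $X$ is not contained in the union of two proper linear subspaces.

Condition (C.3) holds for jointly continuous covariates, with or without an intercept. It is void for $\gamma<2$. By Lemma 1 below, $\sqrt{N_b}(\hat\beta_b^*-\beta_t)\to N(0,\Sigma)$ in distribution for any $\gamma$, provided that (C.1) holds and
$$\mathbb E\Big[\Big\{\psi(\xi)^2+\sup_{|v|\le1}\psi'(\xi+v)\Big\}|X|^2\Big]<\infty.\tag{4.1}$$
For finite $\gamma$, (4.1) follows from (C.2).

**Theorem 1.** *Let $\gamma<\infty$ and assume (C.1)–(C.3). For every sequence of batch sizes, $\tilde\beta_b\to\beta_t$ almost surely as $b\to\infty$.*

**Theorem 2.** *Under the same conditions, $\sqrt{N_b}(\tilde\beta_b-\hat\beta_b^*)\to0$ in probability. Hence $\sqrt{N_b}(\tilde\beta_b-\beta_t)\to N(0,\Sigma)$ in distribution. Moreover, $N_b\tilde V_b\to\Sigma$ almost surely.*

The restriction on growth cannot be relaxed.

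**Theorem 3.** *Let $\gamma=\infty$. There is a model with $p=1$ and no intercept, in which $X$ and $\xi$ are independent, have finite moments of all orders, and satisfy (C.1), (C.3) and (4.1), with the following property. For every bounded sequence of batch sizes with $n_1\ge2$,*
$$\mathbb P\big(N_b^{a}\,|\tilde\beta_b-\beta_t|\to\infty\text{ for every }a>0\big)>0 .$$
*For the LPRE criterion, one may take $\xi\sim N(0,1)$. If $X$ is instead Student $t_\nu$ with $\nu>2$, the display holds with $a>1/\nu$ in place of $a>0$.*

**Corollary 1.** *Consider all laws of $(X,\xi)$, in all dimensions, that have finite moments of all orders and satisfy (C.1), (C.3) and (4.1). Then $\sqrt{N_b}(\tilde\beta_b-\hat\beta_b^*)\to0$ in probability for all these laws and all batch sizes if and only if $\rho$ is bounded by a polynomial.*

The covariate in Theorem 3 has no exponential moment. For the LPRE criterion, even bounded covariates together with an intercept do not prevent failure.

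**Theorem 4.** *Let $\rho$ be the LPRE criterion, $p=82$, $n_1=2p$, and $n_b=1$ for $b\ge2$. There is a bounded random vector $X$, with first component 1 and $\mathbb E(XX^T)$ positive definite, such that for independent $\xi\sim N(0,1)$,*
$$\mathbb P\big(|\tilde\beta_b|\to\infty\big)>0 .$$

This model satisfies the regularity conditions of Wang et al. (2022), so their Theorems 1 and 2 do not hold as stated. The capped criterion gives a replacement.

**Corollary 2.** *Assume (C.1) for the LPRE criterion and $\mathbb E|X|^4<\infty$. Compute $\tilde\beta_b$ with $\rho_T$ and any batch sizes.*

*(a) If $|\xi|\le T$ almost surely, then $\tilde\beta_b$ is strongly consistent and differs from the full-data LPRE estimator by $o_P(N_b^{-1/2})$.*

*(b) Suppose that $\xi$ is symmetric given $X$, $\mathbb E\xi^4<\infty$, and (4.1) holds for the LPRE criterion. Then $\tilde\beta_b$ is strongly consistent and asymptotically normal for every $T$. Its asymptotic covariance tends to that of the full-data LPRE estimator as $T\to\infty$.*

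Part (b) covers every simulation design of Wang et al. (2022), including their $t_5$ covariates.

## 5 Concluding Remarks

The dichotomy comes from the feedback between the estimate and the stored curvature. Under polynomial growth, the estimator repeatedly has a chance to reach a state in which its steps are small, and from such a state it converges with probability at least one half. Under faster growth, correcting one error can store so much curvature that ordinary observations no longer move the estimate.

The negative results give no useful lower bound on the failure probability, which may be very small. The design in Theorem 4 is constructed for the purpose, and its dimension is not optimized. We have not decided whether the uncapped LPRE estimator converges for Gaussian covariates with an intercept, or whether (C.3) can be removed.

## Appendix

Write $\theta_b=\tilde\beta_b-\beta_t$, $H_b=\tilde Q_b$, $P_b=H_b^{-1}$ and $U_N=\sum_{i\le N}\psi(\xi_i)X_i$. Let $\mathcal F_b$ be generated by the first $b$ batches.

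For a single update, $(\theta,H,P)$ is the old state, $(\theta',H',P')$ is the new state, and $n$ is the batch size. The batch loss is $L(y)=\sum_i\rho(X_i^Ty-\xi_i)$, with gradient $S$ and Hessian $A$. Put $r_i=X_i^T\theta'-\xi_i$. By (3.1) and convexity,
$$H(\theta-\theta')=S(\theta'),\qquad L(\theta')\le L(\theta),\qquad|\theta'-\theta|\le\|P\|\,|S(\theta)|.\tag{A.1}$$

**Lemma 1.** *Under (C.1) and (4.1), $\sqrt{N_b}(\hat\beta_b^*-\beta_t)=\mathbb Q^{-1}U_{N_b}/\sqrt{N_b}+o_P(1)$.*

**Proof.** We have $\max_{i\le N}|X_i|/\sqrt N\to0$. For fixed $y$, Taylor's formula and the law of large numbers therefore give
$$\sum_{i\le N}\{\rho(X_i^Ty/\sqrt N-\xi_i)-\rho(\xi_i)\}=-y^TU_N/\sqrt N+y^T\mathbb Qy/2+o_P(1).$$
The convexity argument of Hjort and Pollard (1993) transfers this expansion to the minimizers. ∎

**Preliminaries for finite $\gamma$.** Assume (C.1)–(C.3). Define
$$\omega(R)=\max_{|r|\le R}\psi'(r),\qquad B=(1+|X|+|\xi|)^q,\qquad F(y)=1+\mathbb E\rho(X^Ty-\xi).$$
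Then $\mathbb EB^q<\infty$, and $F$ is strictly convex with its minimum at 0.

If $\gamma>0$, then $\psi'$ is regularly varying with index $\gamma-1$. If $\gamma<1$, it is bounded. Potter's bounds (Bingham et al., 1987) give $\omega(tR)\le Ct^{q-2}\omega(R)$ for $t,R\ge1$. With $R=1+|y|$ and $r=X^Ty-\xi$, it follows that
$$\psi'(r)|X|^2\le C\omega(R)B,\qquad|\psi(r)||X|\le CR\omega(R)B,\qquad\rho(r)\le CR^2\omega(R)B.\tag{A.2}$$

For unit vectors $v,v'$, let
$$E(v,v')=\{|X^Tv|>\kappa,\ |X^Tv'|>\kappa,\ |X|+|\xi|<1/\kappa\},$$
where we always take $v'=v$ if $\gamma<2$. The function $\mathbb E\min(1,|X^Tv|,|X^Tv'|)$ is continuous and positive by (C.1) and (C.3). Hence, for small $\kappa$, all these events have probability at least $2\kappa$.

Call a batch with $n\ge n_0$ *good* if every $E(v,v')$ contains at least $\kappa n$ of its observations and $\sum B_i\le2n\mathbb EB$. The events form a Vapnik–Chervonenkis class, so this has probability at least $3/4$ once $n_0$ is large. Call a batch with $n<n_0$ *good for $(v,v')$* if all its observations lie in $E(v,v')$. This has probability at least $(2\kappa)^{n_0}$.

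If $\gamma\ge2$, then $\psi'(r)\ge c\,\omega(1+|r|)$. Consequently, with $R=1+|y|$,
$$F(y)\asymp R^2\omega(R),\qquad A(y)\succeq cn\,\omega(R)I\quad\text{for good batches with }n\ge n_0,\tag{A.3}$$
uniformly in $y$. If $\gamma<2$, (A.3) holds on bounded sets because $\psi'>0$.

Below, $F_*$ is a fixed level. Constants may depend on $F_*$ when $\gamma<2$, but not when $\gamma\ge2$. For the current state, put
$$R=1+|\theta|,\qquad\omega=\omega(R),\qquad s=\omega\|P\|,\qquad t=\min(1,ns).$$
Thus $s$ measures the relative size of a step caused by one observation.

**Lemma 2.** *Let $F(\theta)\le F_*$ and $s\le s_0$. Here $s_0$ is a small enough constant if $\gamma\ge2$, and any constant if $\gamma<2$. With $M=\min_y\{F(y)+|y-\theta|_H^2/(2n)\}$,*
$$\mathbb E\min\{F(\theta')/F_*,1\}\le M/F_*+Ct\sqrt s,\tag{A.4}$$
$$\mathbb E\sqrt{\operatorname{tr}P'}\le(1-ct)\sqrt{\operatorname{tr}P}.\tag{A.5}$$

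**Proof.** Let $\bar\theta$ attain $M$. By (A.3), the set $\mathcal K=\{F\le2F(\theta)\}$, which contains $\bar\theta$, lies in a ball of radius $CR$.

Suppose first that $ns\le1$. Put $\delta=\theta'-\bar\theta$ and $\zeta=S(\bar\theta)-n\nabla F(\bar\theta)$. Then $(H+\bar A)\delta=-\zeta$, where $\bar A\succeq0$ averages $A$ between $\bar\theta$ and $\theta'$. Thus $|\delta|\le\|P\||\zeta|$, and the Marcinkiewicz–Zygmund inequality gives $(\mathbb E|\delta|^q)^{1/q}\le CR\sqrt{ts}$.

Also $\mathbb E\delta=-P\,\mathbb E(\bar A\delta)$ and $\|\bar A\|\le C\omega(1+|\delta|/R)^{q-2}\sum B_i$. Hölder's inequality gives $|\mathbb E\delta|\le CRt\sqrt{ts}$. By Taylor's formula,
$$\mathbb EF(\theta')\le F(\bar\theta)+CR\omega|\mathbb E\delta|+C\omega\,\mathbb E\{(1+|\delta|/R)^{q-2}|\delta|^2\}\le M+CF_*t\sqrt s .$$

Suppose next that $ns>1$, and let $Z=\sup_{\mathcal K}|1+L/n-F|$. We apply (A.2) and the maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35). They give
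$$\mathbb EZ\le CR^2\omega/\sqrt n\le CF(\theta)\sqrt s .$$
If $Z<F(\theta)/2$, then $L>L(\theta)$ on the boundary of $\mathcal K$, so $\theta'\in\mathcal K$ by convexity. Comparing $\theta'$ with $\bar\theta$ gives $F(\theta')\le M+2Z$. The opposite event has probability at most $C\sqrt s$. This proves (A.4).

For (A.5), let $v$ be a leading unit eigenvector of $P$, and let $\omega'=\omega(1+|\theta'|)$. Consider a good batch, with $v'$ parallel to $\theta$ if $\gamma\ge2$. We claim that
$$v^TA(\theta')v\ge cn\omega',\qquad\|A(\theta')\|\le Cn\omega'.$$
The upper bound follows from (A.2). For the lower bound there are two cases.

- If $\gamma<2$, then $\theta'$ is bounded. This follows from the second relation in (A.1) when $n\ge n_0$, and from the third when $n<n_0$. Positivity of $\psi'$ then suffices.
- If $\gamma\ge2$, use (A.3) when $n\ge n_0$. When $n<n_0$, we have $|\theta'-\theta|\le Cs_0R$, so either $R$ is bounded or $|r_i|\ge\kappa R/4$ for all $i$.

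Since $P-P'\succeq PA(\theta')P/(1+\|P\|\|A(\theta')\|)$, we obtain
$$\operatorname{tr}P-\operatorname{tr}P'\ge c\|P\|\min(1,n\omega'\|P\|).$$
The last minimum is at least $ct$. This is clear if $1+|\theta'|\ge R/2$. Otherwise it follows from
$$1+|\theta'|\le|\theta-\theta'|=|PS(\theta')|\le Cn\omega'\|P\|(1+|\theta'|).$$
The trace never increases, so (A.5) follows. ∎

**Lemma 3.** *There is $s_1>0$ such that $s_b\le s_1$ implies $\mathbb P(\theta_j\to0\mid\mathcal F_b)\ge1/2$. If $\gamma<2$, this holds for $\theta_b$ in any given bounded set, with $s_1$ depending on the set.*

**Proof.** Take $F_*=4F(\theta_b)$, or four times the supremum of $F$ on the given set. Let $\omega_*$ be the maximum of $\omega(1+|y|)$ on $\{F\le F_*\}$, so that $\omega_*\|P_b\|\le Cs_1$. By Lemma 2, for large $C_1$ the process
$$\min\{F(\theta_j)/F_*,1\}+C_1\sqrt{\omega_*\operatorname{tr}P_j},\qquad j\ge b,$$
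is a supermartingale until $F(\theta_j)$ reaches $F_*$. Its expected decrease in batch $j$ is at least $\{F(\theta_{j-1})-M_j\}/F_*$. For small $s_1$ it starts below $1/2$. Hence, with probability at least $1/2$, the level $F_*$ is never reached.

On that event, $F(\theta_j)$ converges because $\operatorname{tr}P_j$ is monotone, and $\sum_j\{F(\theta_{j-1})-M_j\}<\infty$. Also $\|H_j\|=O(N_j)$ by (A.2) and the strong law.

Suppose that $\lim F(\theta_j)>F(0)$. Take $y=(1-\lambda n_j/N_j)\theta_{j-1}$ in the definition of $M_j$, with $\lambda>0$ small. Convexity gives $F(\theta_{j-1})-M_j\ge c'n_j/N_j$ for large $j$ and some random $c'>0$. This is impossible, because $\sum n_j/N_j=\infty$. ∎

**Proof of Theorem 1.** Condition on $\mathcal F_1$. By Lévy's zero–one law, it suffices to show that $\limsup_b\mathbb P(\theta_j\to0\mid\mathcal F_b)>0$ almost surely.

We use the quadratic form $V=|\theta|_H^2$, familiar from recursive least squares (Lai and Wei, 1982). With $u_i=X_i^T\theta'$, (A.1) gives
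$$V'-V=-|\theta'-\theta|_H^2+\sum_i\{u_i^2\psi'(r_i)-2u_i\psi(r_i)\}.\tag{A.6}$$
For any $\gamma'>\gamma$,
$$u_i^2\psi'(r_i)\le\gamma'u_i\psi(r_i)+CB_i,\qquad u_i\psi(r_i)\ge c|u_i|-CB_i.\tag{A.7}$$
These follow from the definition of $\gamma$ and the monotonicity of $\psi$ when $|u_i|$ exceeds a large multiple of $1+|\xi_i|$. Otherwise every term is $O(B_i)$.

*Case 1: $\gamma<2$.* Choose $\gamma'<2$. Then
$$V'-V\le C\sum B_i-D,\qquad D=\lambda_{\min}(H_1)|\theta'-\theta|^2+c\sum|u_i| .$$
Let $I_b$ indicate that batch $b$ is good, with $v$ parallel to $\theta_{b-1}$. On such a batch, $D\ge cn\min(|\theta|,|\theta'|)-Cn$. For $n\ge n_0$ this follows from $\sum|u_i|\ge\kappa^2n|\theta'|$. For $n<n_0$ it follows from $|u_i|\ge\kappa|\theta|-|\theta'-\theta|/\kappa$.

Since $V_b\ge0$ and $\sum_{i\le N}B_i=O(N)$, the event $|\theta_b|\to\infty$ forces $N_b^{-1}\sum_{j\le b}n_jI_j\to0$. By Fatou's lemma, the upper limit of this ratio has conditional expectation at least $c$ given every $\mathcal F_j$. It is therefore at least $c$ almost surely. Thus $\theta_b$ visits some ball of integer radius infinitely often.

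By (A.5), the sum of $t\sqrt{\operatorname{tr}P}$ over these visits is finite. Hence $\operatorname{tr}P_b\to0$, and Lemma 3 applies at all late visits.

*Case 2: $\gamma\ge2$ and the batch sizes are unbounded.* Along a subsequence with $n_b\to\infty$, infinitely many batches are good. After such a batch, $s_b\le C/n_b$ by (A.3). Lemma 3 applies.

*Case 3: $\gamma\ge2$ and $n_b\le m$.* Here $\inf\psi'>0$, so $\|P_b\|\to0$ almost surely.

*Step 1: $\liminf s_b<\infty$ almost surely.* We have $\sum u_i\psi(r_i)=\theta'^TH(\theta-\theta')\le V/4$. Hence (A.6) and (A.7) give $V'\le CV+C\sum B_i$, so $V_b$ grows at most exponentially in $b$.

Consider a batch whose observations all lie in $E(v,v')$, with $v$ a leading eigenvector of $P$ and $v'$ parallel to $\theta$. Such batches have positive lower density almost surely. Put $\hat r=1+\max|r_i|$ and $\hat s=\omega(\hat r)\|P\|$. By (A.1), $R\le C\hat r(1+\hat s)$, and therefore $s\le C\hat s(1+\hat s)^{q-2}$.

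Suppose that $s_b\to\infty$, and fix $K$. Every late batch of this kind then adds to $H$ a term $wxx^T$ with $w\|P\|\ge K$, $|x^Tv|>\kappa$ and $|x|<1/\kappa$. Fix a final batch $b$ and set $\Lambda=K\lambda_{\min}(H_b)$. The quantity $\det(I+\Lambda P_j)$ is nonincreasing in $j$ and at least 1. Each such term with $j\le b$ divides it by
$$\frac{1+wx^TPx}{1+wx^T(H+\Lambda I)^{-1}x}\ge cK .$$
Thus $(1+\Lambda\|P_1\|)^p\ge(cK)^{cb}$ for large $b$. As $K$ is arbitrary, $b^{-1}\log\lambda_{\min}(H_b)\to\infty$. Then $|\theta_b|^2\le V_b\|P_b\|\to0$ and $s_b\to0$, a contradiction.

*Step 2: for each $K$ there are $R_0,c>0$ such that, if $s_b\le K$ and $|\theta_b|\ge R_0$, then $s_j\le s_1$ for some $j\ge b$ with conditional probability at least $c$.* The argument combines rescaling, as in Borkar and Meyn (2000), with controllability, as in Meyn and Tweedie (1993).

If the claim fails, there are states and batch schedules with $s\le K$ and $|\theta|=R_l\to\infty$ for which this probability tends to zero. Put
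$$\vartheta=\theta/R_l,\qquad\Pi=\omega(R_l)P,\qquad\psi_l(r)=\frac{\psi(R_lr)}{R_l\,\omega(R_l)} .$$
Along a subsequence, the initial pairs $(\vartheta,\Pi)$ converge and the schedules converge in $\{1,\ldots,m\}^{\mathbb N}$. By regular variation, $\psi_l'(r)\to|r|^{\gamma-1}$ locally uniformly on $\mathbb R$. The rescaled update is
$$\vartheta'=\vartheta-\Pi\sum\psi_l(X_i^T\vartheta'-\xi_i/R_l)X_i,\qquad\Pi'=(I+\Pi A_l)^{-1}\Pi,$$
where $A_l$ is the rescaled Hessian at $\vartheta'$. For every $\Pi\succeq0$, convexity gives a unique, locally bounded solution. The update therefore converges locally uniformly to a continuous limit recursion with score $|r|^{\gamma-1}r/\gamma$ and zero errors. Likewise, $s$ converges to $|\vartheta|^{\gamma-1}\|\Pi\|$.

Let $\mathcal O$ be the set of pairs from which, for every schedule, some finite sequence of support points of $X$ leads the limit recursion into $\{|\vartheta|^{\gamma-1}\|\Pi\|<s_1\}$. It is open, by continuity and compactness of the set of schedules. It contains every pair with $\vartheta=0$ or $\Pi=0$. We show by induction on the rank of $\Pi$ that it contains all pairs.

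By (C.3), there is a support point $x$ with $u_0=x^T\vartheta\ne0$ and $h_0=x^T\Pi x>0$. Use only this point. Then $u_j=x^T\vartheta_j$ and $h_j=x^T\Pi_jx$ satisfy
$$u_j=\frac{u_{j-1}}{1+a_j/\gamma},\qquad h_j=\frac{h_{j-1}}{1+a_j},\qquad a_j=n_jh_{j-1}|u_j|^{\gamma-1}.$$
If $\sum a_j$ were finite, $u_j$ and $h_j$ would have nonzero limits, and $a_j$ would not tend to zero. Hence $u_j,h_j\to0$, and the pair converges to
$$(\vartheta-\Pi x\,u_0/h_0,\ \ \Pi-\Pi xx^T\Pi/h_0).$$
This matrix has smaller rank, so the limit lies in $\mathcal O$. The trajectory enters the open set $\mathcal O$ in finite time, which completes the induction.

Apply this to the limiting initial pair and schedule. A small neighborhood of the resulting finite sequence of points, with bounded errors, has fixed positive probability. It leads to $s_j\le s_1$ for all large $l$, a contradiction.

By Step 1, $s_b\le K$ infinitely often for some integer $K$. At late such times, either Step 2 applies, or $|\theta_b|<R_0$ and $s_b\le s_1$ because $\|P_b\|\to0$. Lemma 3 completes the proof. ∎

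**Proof of Theorem 2.** Let $b(i)$ be the batch containing observation $i$. Put $u_i=X_i^T\theta_{b(i)}$ and $r_i=u_i-\xi_i$. Summing (3.1) gives
$$H_b\theta_b=U_{N_b}+\sum_{i\le N_b}\{\psi'(r_i)u_i-\psi(r_i)+\psi(-\xi_i)\}X_i.\tag{A.8}$$
The $i$th summand has norm at most $\mu_i|\theta_{b(i)}|$, where $\mu_i$ is $|X_i|^2$ times the oscillation of $\psi'$ between $-\xi_i$ and $r_i$. Theorem 1, (A.2), dominated convergence and the strong law give, almost surely,
$$N^{-1}\sum_{i\le N}\mu_i\to0,\qquad H_b/N_b\to\mathbb Q,\qquad\tilde C_b/N_b\to\mathbb C .$$

Let $m_b=\max_{j\le b}N_j^{2/3}|\theta_j|$. For $j\le b$, the sum in (A.8) at time $j$ has norm at most
$$m_b\sum_{i\le N_j}\mu_i\,i^{-2/3}=m_b\,o(N_j^{1/3}).$$
Absorbing this term for large $j$ gives $m_b\le C'(1+\max_{i\le N_b}i^{-1/3}|U_i|)$, with $C'$ random and finite. The Hájek–Rényi inequality then gives $m_b=O_P(N_b^{1/6})$. So the sum in (A.8) is $o_P(\sqrt{N_b})$, and Lemma 1 completes the proof. ∎

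**Proof of Theorem 3.** Let $n_b\le m$.

*The model.* Define $u_N$ by $\psi(u_N)=N$. Take $\xi$ symmetric with a positive density. Let its tails be so light that all moments are finite, the factor involving $\xi$ in (4.1) is integrable, and $\sum_N\mathbb P(|\xi|>u_N^{2/3})<\infty$. For the LPRE criterion, $N(0,1)$ qualifies.

Since $\gamma=\infty$, there is a sequence $\eta_N\downarrow0$ such that, for large $N$, we have $\eta_N\ge\max(u_N^{-1/3},1/\log N)$ and
$$r\psi'(r)\ge\psi(r)/\eta_N,\qquad\psi(r)\ge r^{1/\eta_N}\qquad(r\ge u_N).\tag{A.9}$$
Let $\log X=g(E)$, where $E$ is standard exponential and $g(t)=\int_0^t\eta_{\lceil e^{v/2}\rceil}^{1/2}\,dv$. As $g(t)=o(t)$, all moments of $X$ are finite. In the Student case, symmetry lets us replace $X$ by $|X|$, and then $\log X=g(E)$ with $g'\to1/\nu$.

Put $M_b=\max(4,X_i:n_1<i\le N_b)$ and $d_b=\log(M_b/M_{b-1})$. Almost surely $M_b=N_b^{o(1)}$, or $M_b=N_b^{1/\nu+o(1)}$ in the Student case. It suffices to show that $y_b=M_b\theta_b\ge1$ for all $b$ with positive probability.

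The record increments of an exponential sample are independent standard exponentials, and the logarithm of the $l$th record time is asymptotic to $l$ (Resnick, 1987, Chapter 4). A late record with increment at least 1 gives $d_b\ge\eta_{N_b}^{1/2}$. A batch contains at most $m$ records. Hence, almost surely,
$$\frac1{\log N_b}\sum_{2\le j\le b}\log(1+d_j/\eta_{N_j})\to\infty.\tag{A.10}$$
Almost surely, for all large $N$, we also have $|\xi_i|\le\eta_Nu_N$ and $X_i\le N$ for $n_1<i\le N$, and the largest such $X_i$ has index at least $\sqrt N$. Fix a large $N_0$ and work on the event, of positive probability, that this holds for all $N\ge N_0$. Put $\bar N_b=\max(N_b,N_0)$.

Independently, and with positive probability, $\theta_1\in[1/2,2]$ and $H_1$ exceeds any prescribed value. To see this, take all first-batch covariates near 2, two errors near $2\pm a$ with $a$ large, and the other errors near 2.

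We prove by induction that $y_b\ge1$ and $H_b\ge\bar N_{b+1}^8$.

*One update.* In batch $b$, write $N=\bar N_b$, $u=u_N$, $\eta=\eta_N$, $M=M_{b-1}$, $y=y_{b-1}$ and $d=d_b$. By induction, $H\theta\ge N^7$. Observations with $|r_i|\le u$ contribute at most $mN^2\le H\theta N^{-4}$ to $|S(\theta')|$. If $\theta'\le0$, all $r_i\le u$, which contradicts (A.1). Thus $\theta'>0$, and every residual with $|r_i|>u$ is positive.

Let $z=\log(\theta/\theta')$, so that $z\ge-N^{-4}$. Summing these bounds shows that $\theta\le3$ throughout. It also shows that an observation attaining $M$ entered $H$ with a residual
$$r^0\ge(1-\eta)y-\eta u.\tag{A.11}$$

Call the update negligible if $z\le N^{-3}$. Otherwise, the residuals above $u$ contribute at least $H\theta(1-e^{-z})/2$ to $S(\theta')$. Each of them satisfies $r_i\le2X_i\theta'$. Hence $y_b\ge u/2$ and, by (A.9), $H'/H\ge1+(e^z-1)/(4\eta)$. Therefore
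$$G:=\log(H'/H)\ge\max\{z,\ \log(1+z/(4\eta))\}.\tag{A.12}$$
All negligible updates together reduce $\theta$ by a factor less than 2. Since $y_1\ge2$ and $u/2\ge2$, this proves $y_b\ge1$.

We claim that a non-negligible update satisfies
$$z-d\le C\eta(1+d).\tag{A.13}$$
We may assume $z-d\ge5\eta$. Let $r^*=\max r_i>u$. Then $y\ge(1-\eta)r^*e^{z-d}\ge r^*$, so $M>4$ and (A.11) gives $r^0\ge r^*e^{z-d-4\eta}$. By (A.9) and the bound on the large residuals,
$$H\ge\frac{M^2\psi(r^*)}{\eta r^*}\Big(\frac{r^0}{r^*}\Big)^{1/\eta-1},\qquad H\theta(1-e^{-z})\le2m\,\psi(r^*)Me^d .$$
Since $1-e^{-z}\ge\eta$ and $M\theta\ge r^*$, we get $(r^0/r^*)^{1/\eta-1}\le2me^d$. This proves (A.13).

*A potential.* Let $\Phi_b=\log H_b+\lambda\eta_{\bar N_b}^{-1}\log y_b$, with $\lambda>0$ small. Then $\Phi_b-\Phi_{b-1}\ge G+\lambda(d-z)/\eta$. For a non-negligible update with $z>d$, (A.12) and (A.13) give
$$(z-d)/\eta\le\min\{z/\eta,\ C(1+z)\}\le C'G,$$
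so the increment is at least $G/2$. Distinguishing $z\ge d/2$ from $z<d/2$, and including negligible updates, we obtain
$$\Phi_b-\Phi_{b-1}\ge c\log(1+d/\eta)-N^{-2}.$$

On the other hand, $\Phi_b\le C\log H_b+C\log N$. Indeed, if $y_b\le4u$, then $\eta^{-1}\log y_b\le3\log N$ by (A.9). If $y_b>4u$, then (A.11) at time $b$ and (A.9) give $H_b\ge(y_b/2)^{1/\eta-1}$. Therefore
$$\log H_b\ge c\log H_1+c\sum_{2\le j\le b}\log(1+d_j/\eta_{\bar N_j})-C\log\bar N_b .$$
By (A.10), for a large enough prescribed lower bound on $H_1$, the right side exceeds $8\log\bar N_{b+1}$ for all $b$ with positive probability. This closes the induction. ∎

**Proof of the corollaries.** Corollary 1 combines Theorems 2 and 3. In Corollary 2, (C.1)–(C.3) hold for $\rho_T$ with $q=2$. In part (a), the two criteria have the same $U_N$ and $\mathbb Q$, so Lemma 1 and Theorem 2 apply. In part (b), $\mathbb Q$ and $\mathbb C$ converge as $T\to\infty$ by dominated convergence. ∎

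**Proof of Theorem 4.** The design consists of $p$ frequent points and a sequence of increasingly rare points. Each rare point pushes one coordinate of the estimate upward. The frequent points correct this push, but store a large amount of curvature in doing so.

In this proof, subscripts on $\theta$ denote coordinates, and $a_i=\log H_{ii}$. Coordinates are indexed modulo $p=82$, and $v_i$ are the unit vectors. All estimates hold for $k\ge k_0$, with $k_0$ large.

*The design.* Let $T_k=k^4/(4p)+O(k^3)$ be a polynomial in $k$ with $T_k-T_{k-p}=k^3$. Define the vector $\theta^{(k)}$ by $\theta^{(k)}_{k-l}=(T_{k-l}-k^3)/2$ for $l=1,\ldots,p$. Put
$$x_j=\sum_{l=1}^{40}(v_{j-l}-v_{j-40-l})+v_{j-1}-\frac{\delta_j}2(v_{j-1}+v_{j-2})+j^{-7/4}(v_{j-2}-v_j),$$
$$G(j,k)=x_j^T\theta^{(k)}-T_k/2,$$
and choose $\delta_j$ so that $G(j,j)=j^{3/2}$.

The entries of $x_j$ sum to $1-\delta_j$, and $T_k-T_{k-l}=lk^3/p+O(k^2)$. With $h=(k-j)\bmod p$, we therefore have
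$$2G(j,k)=\Gamma_h(k)-\delta_j\Lambda_h(k)+O(j^{-7/4}k^3),$$
where $\Lambda_h(k)\sim k^4/(4p)$ is a polynomial and $\Gamma_h$ is a polynomial of degree at most three.

Let $[l]\in\{1,\ldots,p\}$ be congruent to $l+h$. The coefficient of $k^3$ in $\Gamma_h$ is
$$\frac1p\Big\{\sum_{l=1}^{40}([l+40]-[l])-[1]\Big\}-1 .$$
It equals $18.5$ for $h=0$. It is smaller otherwise, since each difference is at most 40 and $[1]\ge2$. Thus $\Gamma_h/\Lambda_h\le\phi:=\Gamma_0/\Lambda_0$ for large $k$. Here $\phi$ is rational, $\phi(j)\sim74p/j$, and $\delta_j=\phi(j)+O(j^{-5/2})$. For $k>j\ge k_0$ it follows that
$$G(j,k)\le-\tfrac12\Lambda_h(k)\{\phi(j)-\phi(k)-O(j^{-5/2})\}\le-9k^3(k-j)/j.\tag{A.14}$$

Let $\mathbb P(X=x_j)=e^{-j^3}$ for $j\ge k_0$, and divide the remaining mass equally among $v_1,\ldots,v_p$. The design is bounded, and the entries of each $x_j$ are at most 2.

The alternating sum of the entries of every design point is $\pm1$. Replacing $(X,\xi)$ by $(-X,-\xi)$ changes neither the recursion nor the error law, so we can make that sum equal to 1. A linear change of coordinates then turns it into an intercept. It therefore suffices to prove divergence for the design as written.

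*The induction.* Let $\mathcal S_k$ be the statement that, for $l=1,\ldots,p$ and $i=k-l$,
$$|a_i+\theta_i-T_{k-l}|\le k^{4/3},\qquad|a_i-\theta_i-k^3|\le4\log k,$$
and that all off-diagonal entries of $H$ have modulus at most $e^{-k}\min_iH_{ii}$.

Suppose that the first batch has two observations at each $v_i$, with errors $y_i\pm z_i$. Then $\theta_i=y_i$, and $H$ is diagonal with $H_{ii}=4\cosh z_i$. So, with positive probability, $\mathcal S_{k_0}$ holds and the next observation is at $x_{k_0}$ with $|\xi|\le\log k_0$.

Stage $k$ consists of the observations after the first appearance of $x_k$. Number them $n=1,\ldots,\tau$, where $\tau$ is the first appearance of some $x_j$ with $j>k$. The following hold except with conditional probability $O(k^{-2})$.

1. Observation $\tau$ is at $x_{k+1}$ and has $|\xi|\le\log k$. Also $|\log\tau-(k+1)^3|\le3\log k$.
2. $|\xi_n|\le3\sqrt{\log(kn)}$ for all $n$.
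3. For all $n$ and $j\le k$, the point $x_j$ occurs at most $k^4ne^{-j^3}$ times among the first $n$ observations.
4. For all $i$ and $n\ge k^{1/4}$, the sum of $e^{-\xi}$ over the occurrences of $v_i$ among the first $n$ observations lies in $[n/p,2n/p]$.

Properties 1 and 2 follow from geometric and normal tails. Property 3 is the maximal inequality for sample means. Property 4 follows from high moments and $1<\mathbb Ee^{-\xi}<2$.

For large $k_0$, these properties hold in all stages with probability at least $1/2$. We show that they carry $\mathcal S_k$, valid just before $x_k$ appears, to $\mathcal S_{k+1}$.

*The arrival of $x_k$.* Let $W$ be the value of $H_{kk}$ beforehand. Then $\log W=T_k/2+O(k^{4/3})$, and the other diagonal entries exceed $e^{ck^3}W$. Hence
$$WPx_k=-k^{-7/4}v_k+O(e^{-k}).$$
The residual before the update is $\log W+(1+o(1))k^{3/2}$. By (A.1), it equals $r+\psi(r)x_k^TPx_k$, where $r$ is the new residual. Thus $\psi(r)\sim k^5W$.

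Consequently, $\theta_k$ rises by $(1+o(1))k^{13/4}$ and $a_k$ rises by $O(\log k)$. The entries of $H$ change by $O(k^5W)$. All other $\theta_i$ and $a_i$ change by $o(1)$.

*The rest of the stage.* Call a change in $\theta_i$ or $a_i$ a *side effect* if it is caused by an observation not at $v_i$. The weight of an observation is $\psi'(r)$. We argue by induction on $n<\tau$, with two hypotheses:

- The side effects so far total at most 1 in absolute value.
- The weights of the observations at rare points, each divided by the current $\min_iH_{ii}$, total at most $e^{-k^2}$.

Under these hypotheses, the largest off-diagonal modulus $\Omega$ satisfies
$$\Omega\le Ck^5W+Ce^{-k^2}\min_iH_{ii}.\tag{A.15}$$
Every off-diagonal entry has an index different from $k$, so $H_{ii}P_{ii}=1+O(e^{-k})$. Split $H=D+\Delta$ into diagonal and off-diagonal parts. The identity $P=D^{-1}-D^{-1}\Delta D^{-1}+D^{-1}\Delta P\Delta D^{-1}$ gives
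$$|P_{ij}|\le Ck^5\,\Omega/(H_{ii}H_{jj}),\qquad i\ne j.\tag{A.16}$$

Consider an observation at $v_i$, and put $J=\psi'(r)/H_{ii}$. Its residual is large and positive. Therefore
$$\theta_i-\theta_i'=(1+O(e^{-k}))J,\qquad a_i'-a_i=\log(1+J),\qquad J=(1+O(e^{-k}))\,e^{\theta_i'-a_i-\xi}.$$
These relations show that $e^{a_i-\theta_i}$ increases by an amount between $e^{-\xi}/2$ and $3e^{-\xi}$. They also show that $a_i+\theta_i$ changes by $O\{\min(J,J^2)+e^{-k}J\}$.

The first observation at $v_k$ occurs by time $k^{1/4}+1$ and has $J\sim k^{13/4}$. It leaves $a_k+\theta_k=2\log W+O(\log k)$. By $\mathcal S_k$, this is the value before the arrival of $x_k$, plus $k^3+O(\log k)$.

For all other observations at frequent points, properties 2 and 4 give $J=O(\log k)$ when $n\le2k^{1/4}$, and $J\le n^{-3/4}$ afterwards. Together they change each $a_i+\theta_i$ by $O(k^{1/4}\log k)$. This is less than $(k+1)^{4/3}-k^{4/3}$. After the first observation at $v_k$, the first inequality of $\mathcal S_{k+1}$ therefore holds, and
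$$a_k-\theta_k=\log n+O(\log k),\qquad a_i-\theta_i=\max(k^3,\log n)+O(\log k)\quad(i\ne k).\tag{A.17}$$

*Earlier rare points are negligible.* By (A.17),
$$\theta=\theta^{(k+1)}+\alpha\mathbf 1+\alpha'v_k+O(k^{4/3}),$$
where $\alpha,\alpha'\ge0$ and $2(\alpha+\alpha')=(k+1)^3-\log n+O(\log k)$. Also $\min_ia_i\ge T_{k+1}/2-\alpha-\alpha'-O(k^{4/3})$.

An update reduces the modulus of its own residual. So an observation at $x_j$, with $j\le k$, has relative weight at most
$$\exp\big[G(j,k+1)+\tfrac32\{(k+1)^3-\log n\}+O(k^{3/2})\big].$$
By properties 1 and 3, it can occur only if $\log n\ge j^3-4\log k$, and it occurs at most $k^7e^{(k+1)^3-j^3}$ times. Its total relative weight is therefore at most
$$\exp\big[G(j,k+1)+\tfrac52\{(k+1)^3-j^3\}+O(k^{3/2})\big]\le\exp\{-\tfrac32k^2+O(k^{3/2})\},$$
by (A.14).

Before the first observation at $v_k$, the exponent has an extra term $O(k^{13/4})$. In that period only points with $j\le\log k$ occur, and for them $G(j,k+1)\le-k^4/\log k$. Summing over $j$ verifies the second hypothesis. The side effects of all these observations total $O(e^{-k^2})$.

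*The remaining side effects are negligible.* By (A.16), an observation at $v_j$ changes $\theta_i$, for $i\ne j$, by at most $Ck^5\Omega J/H_{ii}$. The values of $J$ sum to $O(k^{13/4})$, since they measure the decreases of the coordinates.

By (A.15), $\Omega/H_{ii}=O(e^{-k^2})$ for $i\ne k$. By (A.17), the same holds for $i=k$ once $n\ge e^{k^3/2}$. Before that time, $\Omega/H_{kk}=O(k^5)$, and the values of $J$ at points $v_j$ with $j\ne k$ sum to at most $e^{-k^3/3}$. All side effects thus total at most $e^{-k}$, which verifies the first hypothesis.

*Conclusion.* Just before time $\tau$, property 4 gives $a_i-\theta_i=\log\tau+O(1)$ for every $i$. Since $\min_iH_{ii}\ge e^{ck^3}W$ by then, (A.15) gives the required off-diagonal bound. Hence $\mathcal S_{k+1}$ holds. Throughout stage $k$, every coordinate of $\theta$ equals $(1+o(1))k^4/(8p)$, so $|\tilde\beta_b|\to\infty$. ∎
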